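# Gossip Learning with Linear Models: a Sharp Exponent for Model Merging and a Nearly Quadratic Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gossip learning, each of $N$ nodes holds one training record. Linear models travel to random peers, where they are averaged and updated. Ormándi, Hegedűs and Jelasity stated an $O(\log t/t)$ regret bound for their support vector machine protocol P2PegasosMU, and left convergence to the optimum open. We settle this question for asynchronous Poisson timers with random message drop and delay. Every node converges, uniformly in the network size and the dimension. Without delays the error is $O(t^{-\kappa})$ with $\kappa\approx0.541$, and this exponent is sharp, so the published rate fails for the protocol as specified. We then give an update rule for the same gossip scheme whose error is $O(1/(Nt)+t^{-2+\epsilon})$ at every node, for any fixed $\epsilon>0$. It needs no acknowledgements, no rounds, and no smoothness or margin assumption.

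**Keywords:** gossip; support vector machines; model merging; branching random walk; linear speedup

## I. Introduction

Peer-to-peer learning lets users train a common model while their records stay on their own devices. The price is an unreliable network: nodes act independently, and a sender does not know whether or when its message arrives.

Ormándi, Hegedűs and Jelasity [1] introduced gossip learning for this setting. In their protocol P2PegasosMU, a node averages the last two models it has received and applies one Pegasos step [2] with its own record. Their Theorem 1 bounds the average regret along a chosen path of $t$ ancestors of a model by $G^2(\log t+1)/(2\lambda t)$, where $G$ bounds the subgradients and $\lambda$ is the regularization parameter.

Two questions remain. The path depends on the data, so, as the authors note, the bound does not imply convergence to the optimum. It is also the bound of sequential Pegasos, and shows no gain from merging.

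Our goal is to answer both questions for the true training objective, with constants independent of the data, the dimension and $N$. Let $R$ bound the norms of the feature vectors, and let $t$ be the expected number of messages received per node.

The contributions are the following. (1) We prove that P2PegasosMU converges at every node, with an exponent given explicitly by the delay distribution (Theorem 1). (2) We show that this exponent is sharp whenever it is below 1, as it is without delays (Theorem 2). (3) For each $K\ge0$, we give a protocol with $K+1$ vectors per message whose expected objective error at every node is

$$O\!\left(\frac{R^2}{\lambda}\Big(\frac1{Nt}+t^{-2+\frac{2}{2K+3}}\Big)\right)$$

(Theorem 3). The first term is the sequential guarantee for all $Nt$ updates made in the network. The second approaches the square of the rate in [1], and is already $t^{-4/3}$ with one vector per message.

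Section II describes the model and Section III reviews earlier work. Section IV analyzes the gossip scheme for an arbitrary update rule. Section V treats P2PegasosMU, Section VI presents the faster protocol, and Section VII concludes.

## II. Fully Distributed Data and the System Model

There are $N\ge2$ nodes. Node $i$ holds $x_i\in\mathbb R^d$ with $\|x_i\|\le R$, and a label $y_i\in\{-1,1\}$. With $z_i=y_ix_i$, the objective is

$$f=\frac1N\sum_{i=1}^Nf_i,\qquad f_i(w)=\frac\lambda2\|w\|^2+\max\{0,1-\langle z_i,w\rangle\}.$$

Its minimizer is $w^\star$, and $f^\star=f(w^\star)$.

We use the standard asynchronous time model [3]: each node waits independent exponential times of mean $\Delta$ between sends. This replaces the approximately periodic timers of [1]. Each message goes to a uniformly random node, possibly the sender. Independently of everything else, it is dropped with probability $1-p<1$, and otherwise arrives after a random delay.

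Time is measured in units of $\Delta/p$. In these units the delay has an arbitrary law $\nu$ on a bounded interval $[0,\delta]$. The timers run on the whole real line and learning starts at time 0. Messages then in transit carry the initial model.

By the marking and displacement properties of Poisson processes, the arrivals form a Poisson process of rate $N$. Each arrival has three independent *marks*: a uniform receiver $I$, a uniform sender $J$, and a delay $D\sim\nu$. We reveal the marks at the time of arrival. Put

$$\tau=\tfrac32+\mathbb ED .$$

The letter $C$ denotes constants that depend only on $\nu$, and in Section VI also on $K$.

In the algorithms and proofs we measure $z_i$, $w$ and $f$ in units of $R$, $R/\lambda$ and $R^2/\lambda$. Then $\|z_i\|\le1$ and

$$f_i(w)=\tfrac12\|w\|^2+\max\{0,r_i(w)\},\qquad r_i(w)=\lambda/R^2-\langle z_i,w\rangle .$$

In these units $\|w^\star\|\le1$. Each $f_i$ is 1-strongly convex, and its subgradients on the unit ball have norm at most 2. All weight vectors below stay in that ball. The theorems are stated in the original units.

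## III. Background and Related Work

**Online Learning.** Pegasos has error $O(\log t/t)$ [2], and averaging the later iterates removes the logarithm [4]. It is well known that steps proportional to $1/t$ give a worse exponent if their constant is too small [5]. We show that the merge rule of [1] produces such a constant, and we compute it.

**P2P Learning.** Gossip learning has been studied extensively by simulation, for example in [6]. For related subgradient methods, rates of $O(\log t/t)$ [7] and, recently, $O(1/t)$ for the last iterate [8] are known. For smooth objectives, linear speedup has been proved under delay and loss using counters for each link [9], and for synchronous rounds with random peers [10].

**Accelerated Decentralized Methods.** The closest results to Theorem 3 are those of Lan, Lee and Zhou [11] and Kovalev et al. [12]. They reach error $O(1/t^2)$ after $t$ rounds on nonsmooth strongly convex problems, matching lower bounds for general Lipschitz losses [12], [13]. Their bounds have no $1/(Nt)$ term, but they require rounds of gossip that preserve sums exactly, which undetected message loss prevents. Pairwise gossip also gives instance-dependent linear rates for piecewise linear-quadratic losses [14]. In the one-way, lossy model of Section II, we know of no earlier data-independent bound for the hinge loss that improves on the order $1/t$.

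**Borrowed Tools.** Tracking an average that is preserved only in expectation is standard in randomized consensus [15]. We use the first-birth theorem for branching random walks [16], [17], and adapt an argument of Dekking and Host [18]. The update in Section VI builds on the method of multipliers [19] and on the step schedule of Chambolle and Pock [20].

## IV. Gossip Learning: the Network Mean

Algorithm 1 is the scheme of [1]. Node $i$ stores its freshest model $c_i$ and the last model it received, $l_i$. Both are initially zero.

**Algorithm 1: gossip scheme at node $i$**

- When the timer fires, send $c_i$ to a random peer.
- On receiving $m$, set $h\gets(m+l_i)/2$, then $c_i\gets h+u$ and $l_i\gets m$.

The *increment* $u$ may depend on the past and on the marks. This section applies to any scalar or vector component of a model, which we call a *field*. All our fields are bounded by polynomials in the number of arrivals, so all moments are finite.

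For a hypothetical arrival at time $t$, the incoming value is $m=c_J(t-D)$. A bar denotes the average over the marks $(I,J,D)$ with the past fixed. For example, $\bar c=N^{-1}\sum_ic_i$. The expectation $\mathbb E$ includes this average. We will often use that **given the past, $m$ and $I$ are independent.**

The drift $\mathcal LX$ of a process $X$ is its derivative between arrivals plus $N$ times its average jump. Thus $X-\int\mathcal LX$ is a martingale, and its *variance rate* is $N$ times the average squared jump.

Each node receives messages at rate 1, so for a function $\psi$,

$$\mathbb E\psi(l_i(t))=e^{-t}\psi(0)+\int_0^te^{-(t-s)}\,\mathbb E\psi(m(s))\,ds. \tag{1}$$

In particular, all the $l_i(t)$ have the same law. The same formula holds for $c_i$, with $\mathbb E[\psi(h+u)\mid I=i]$ in the integrand.

Define the *network mean* of a field as the convex combination

$$M(t)=\frac1\tau\Big(\bar c(t)+\frac12\bar l(t)+\int_0^\delta\mathbb P(D>s)\,\bar c(t-s)\,ds\Big).$$

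**Lemma 1 (drift).** *We have $\mathcal LM=\bar u/\tau$. The variance rate of $M$ is $n=\overline{\|m-c_I+u\|^2}/(N\tau^2)$.*

*Proof.* At an arrival, $\bar c+\bar l/2$ jumps by $(m-c_I+u)/N$. The integral is continuous in $t$ and has derivative $\bar c-\bar m$. ∎

Next we show that all models stay close to $M$. For $\mu>0$, write $\mathcal S[X]=\int_0^te^{-\mu(t-s)}\,\mathbb EX(s)\,ds$.

**Lemma 2 (mixing).** *There is $\mu>0$, depending only on $\nu$, such that for every node $i$,*

$$\mathbb E\big(\|m-M\|^2+\|c_I-M\|^2+\|l_i-M\|^2\big)\le C\,\mathcal S[\|u\|^2], \tag{2}$$

$$\mathbb E\|\bar h-M\|^2\le C\,\mathcal S\big[\|\bar u\|^2+\|u\|^2/N\big]. \tag{3}$$

*Proof.* Let $U=\overline{\|u\|^2}$ and $E=\overline{\|m-l_I\|^2}$. By independence,
$$E=\overline{\|m-\bar l\|^2}+\overline{\|l_I-\bar l\|^2}.$$

Let $V$ be the variance of the field under the weights that define $M$. The squared norm of the field is itself a field, with increment $-\frac14\|m-l_I\|^2+2\langle h,u\rangle+\|u\|^2$. Lemma 1, applied to both fields, gives

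$$\tau\,\mathcal LV\le-\tfrac14E+2\,\overline{\langle h-M,u\rangle}+U. \tag{4}$$

To account for the models in transit, put

$$Y=\overline{\|c_I-\bar l\|^2},\qquad Z=\int_{t-\delta}^te^{-(t-s)}\,\overline{\|c_I(s)-\bar l(t)\|^2}\,ds .$$

At an arrival, $\bar l$ moves by $\xi=(m-l_I)/N$. The inequality $\|x-\xi\|^2\le(1+\frac1{2N})\|x\|^2+3N\|\xi\|^2$ yields

$$\mathcal LY\le-\tfrac12Y+\tfrac32\overline{\|h+u-\bar l\|^2}+3E,\qquad \mathcal LZ\le Y-\tfrac12Z+3E .$$

Since $\overline{\|h-\bar l\|^2}\le E/2$, the sum $W=4Y+Z$ satisfies

$$\mathcal LW\le-\tfrac14W+C(E+U). \tag{5}$$

The second moment about $\bar l$ under the weights of $M$ is $V+\|M-\bar l\|^2$, and it is at most $Y+E+e^\delta Z$. Hence
$$V+\overline{\|h-M\|^2}\le C(W+E).$$

Let $H=V+\epsilon_1W$ for a small constant $\epsilon_1>0$. By (4), (5) and Young's inequality, $\mathcal LH\le-\mu(H+E)+CU$ for some $\mu\in(0,1/2]$. For any initial values, therefore,

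$$\mathbb EH(t)+\mu\,\mathcal S[E]\le e^{-\mu t}H(0)+C\,\mathcal S[U]. \tag{6}$$

We now deduce (2), where $H(0)=0$. First, $\overline{\|c_I-M\|^2}+\|\bar l-M\|^2\le2\tau V$.

Second, $l_i-\bar l$ has drift $-(l_i-\bar l)$ and jumps $(\mathbf 1_{I=i}-1/N)(m-l_I)$. So
$$\mathcal L\|l_i-\bar l\|^2\le-2\|l_i-\bar l\|^2+\overline{\|m-l_i\|^2}+E\le-\tfrac12\|l_i-\bar l\|^2+4E,$$
which gives $\mathbb E\|l_i-\bar l\|^2\le4\mathcal S[E]$.

Third, the squared drift and the variance rate of $\bar l$ are at most $E$. So for $0\le s\le\delta$,
$$\mathbb E\|c_J(t-s)-\bar l(t)\|^2\le2\,\mathbb EY(t-s)+C\int_{t-\delta}^t\mathbb EE .$$
These three bounds and (6) prove (2).

For (3), observe that the averages solve a linear, time-invariant delay equation:

$$d\bar c=(\bar h-\bar c+\bar u)\,dt+d\xi_1,\qquad d\bar l=(\bar m-\bar l)\,dt+d\xi_2 .$$

Here $\bar m(t)=\int\bar c(t-s)\,\nu(ds)$ and $\bar h=(\bar m+\bar l)/2$. By (2), the martingales $\xi_1,\xi_2$ have expected variance rates at most $C(\mathbb EU+\mathcal S[U])/N$. Variation of constants gives

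$$\bar h-M=\int_0^tk_1(t-s)\,(\bar u\,ds+d\xi_1)+\int_0^tk_2(t-s)\,d\xi_2 .$$

The kernel $k_1$ equals $\mathbb E(\bar h-M)$ for a scalar field with no increments, started with every $c_i(0)=1$ and all other values zero. The kernel $k_2$ is defined in the same way with every $l_i(0)=1$.

Both kernels are bounded by 1. For $t\ge\delta$, (6) and the three bounds above give $k_j(t)^2\le Ce^{-\mu t}$. The Cauchy–Schwarz inequality and the martingale isometry now prove (3), after decreasing $\mu$. ∎

## V. Merging Linear Models with Pegasos Updates

In P2PegasosMU, a model consists of a weight vector and a counter, which we call its *age*. If $m$ and $l_I$ have ages $a_1$ and $a_2$, the new age and the increment of the weight vector are

$$a=1+\max\{a_1,a_2\},\qquad u=-g/a,\qquad g=h-\mathbf 1_{r_I(h)>0}\,z_I\in\partial f_I(h).$$

By Lemma 1, the network mean absorbs $1/\tau$ updates per unit time. The age counts the *longest* chain of ancestors, so it grows faster, and the steps become too small. We first quantify this.

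### A. The Age of a Model

Define

$$\Psi(\theta)=\frac{2+\theta}{(1+\theta)^2}\,\mathbb Ee^{-\theta D},\qquad \gamma=\max_{\theta>0}\frac{-\log\Psi(\theta)}{\theta},\qquad \kappa=\frac{2\gamma}{\tau}. \tag{7}$$

The maximum exists and is positive. Indeed, the ratio tends to $-\infty$ at 0, and at infinity it tends from above to the smallest point in the support of $\nu$.

Without delays, $\kappa\approx0.541$. In that case $-\log\Psi$ is concave, and its value and tangent at $\theta=2$ give $\frac43\log\frac32\le\kappa\le\frac59$.

We use the following first-birth theorem [16], [17]. Consider a branching random walk in which each individual has two children, with possibly dependent displacements $X,X'\ge0$ satisfying $\mathbb E(e^{-\theta X}+e^{-\theta X'})=\Psi(\theta)$. Then the smallest position $B_k$ in generation $k$ satisfies $B_k/k\to\gamma$ almost surely.

**Lemma 3 (ages).** *Consider an arrival at time $t$, and let $\zeta(t)=1+\mathbb E|a_1-a_2|$. For $t\ge1$:*

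*(a) $\mathbb E(a_1-t/\gamma)_+\le C$;*

*(b) $\mathbb P(a_1<t/C)\le Ce^{-t/C}$;*

*(c) $\int_0^t\zeta\le Ct$.*

*(d) For each $\gamma'>\gamma$ and all sufficiently large $N$, almost surely only finitely many arrivals have $a_1<(1+t)/\gamma'$.*

*Proof.* Let $(i,t)$ stand for the freshest model at node $i$ just before time $t$. Its two parents are the (sender, sending time) pairs of the last two arrivals at $i$. Their backward displacements in time are $X_1+D_1$ and $X_1+X_2+D_2$. Here $X_1,X_2$ are standard exponentials, $D_1,D_2\sim\nu$, and all four are independent. The two Laplace transforms sum to $\Psi$.

Along any fixed sequence of parent choices, the displacements are independent, because each step examines only earlier arrivals. By induction, a $k$-step lineage of total displacement less than $t$ forces age at least $k$. Conversely, age at least $k+1$ requires a $k$-step lineage of displacement at most $t$.

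(a) Take the maximizing $\theta$ in (7). Markov's inequality, summed over the $2^k$ lineages, bounds the probability of age at least $k+1$ by $e^{\theta t}\Psi(\theta)^k=e^{-\theta(\gamma k-t)}$. This holds for every $(j,s)$ with $s\le t$, hence also for $m$. Now sum over $k$.

(b) Apply a Chernoff bound to the lineage that always takes the first parent.

(c) The age is a field with increment $1+|a_1-a_2|/2$. By (1) and the proof of (a), its network mean has expectation at most $Ct$. Lemma 1 gives the claim.

(d) Let $B_k^N$ be the smallest displacement of a $k$-step lineage. Until a node label repeats, the genealogy is the branching random walk above. A repeat within $k$ generations has probability at most $4^{k+1}/N$.

Both $B_k^N$ and $B_k$ are bounded by a sum of $k$ independent copies of $X_1+D_1$. By uniform integrability, $\mathbb EB_k^N\to\mathbb EB_k$ as $N\to\infty$, and $\mathbb EB_k/k\to\gamma$. We can thus fix $k$ so that $\mathbb EB_k^N<k\gamma'$ for all large $N$.

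The variable $B_k^N$ is a stopping time for the arrivals read backward. Repeatedly following the best $k$-step lineage therefore produces independent copies of it. By a Chernoff bound, $\mathbb P(a_1<(1+t)/\gamma')$ decays exponentially in $t$. The expected number of exceptional arrivals is finite. ∎

### B. Convergence

Let $w_i(t)$ be the weight vector of the freshest model at node $i$.

**Theorem 1 (P2PegasosMU convergence).** *For every $N\ge 2$, every data set, every node $i$ and every $t\ge4$,*

$$\lambda\,\mathbb E\|w_i(t)-w^\star\|^2+\frac2t\int_{t/2}^t\mathbb E\big[f(w_i(s))-f^\star\big]\,ds\le C\,\frac{R^2}{\lambda}\,\epsilon(t),$$

*where*

$$\epsilon(t)=\begin{cases}t^{-\kappa}&\kappa<1,\\ (\log t)/t&\kappa=1,\\ 1/t&\kappa>1.\end{cases}$$

*Proof.* We have $\|u\|\le2/(1+a_1)$. Lemmas 1, 2 and 3(b) show that $\mathbb E\|u\|^2$, $\mathbb En$ and the left side of (2) are at most $C/(1+t)^2$.

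Put
$$\varphi_i(w)=f_i(w)-f_i(w^\star)+\tfrac12\|w-w^\star\|^2,\qquad\varphi=\frac1N\sum_i\varphi_i.$$
On the unit ball, $\varphi_i$ is 4-Lipschitz and $|\varphi_i|\le8$. Strong convexity gives

$$\langle g,M-w^\star\rangle\ge\varphi_I(h)-2\|h-M\|\ge\varphi_I(M)-6\|h-M\|.$$

The step $1/a$ depends on the receiver, so we replace it by $1/(1+a_1)$, which does not. For $t\ge1$, Lemma 3(b) and (a) give, respectively,

$$\mathbb E\Big(\frac1{1+a_1}-\frac1a\Big)\le\mathbb E\min\Big\{1,\frac{|a_1-a_2|}{(1+a_1)^2}\Big\}\le\frac{C\zeta(t)}{t^2},$$

$$\mathbb E\Big(\frac\gamma t-\frac1{1+a_1}\Big)_+\le\frac{\gamma^2}{t^2}\,\mathbb E\Big(1+a_1-\frac t\gamma\Big)_+\le\frac C{t^2}.$$

By independence, $\overline{\varphi_I(M)/(1+a_1)}=\varphi(M)\,\overline{1/(1+a_1)}$. Also $\varphi\ge0$. Lemma 1 now shows that $y(t)=\mathbb E\|M-w^\star\|^2$ satisfies

$$y'(t)\le-\frac\kappa t\,\mathbb E\varphi(M)+\frac{C\zeta(t)}{t^2}. \tag{8}$$

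Since $\varphi(M)\ge\|M-w^\star\|^2$, we get $(t^\kappa y)'\le Ct^{\kappa-2}\zeta(t)$. Summing over dyadic intervals with Lemma 3(c) gives $y(t)\le C\epsilon(t)$. Since also $\varphi\ge f-f^\star$, integrating (8) gives
$$\frac1t\int_{t/4}^t\mathbb E[f(M)-f^\star]\le C\epsilon(t).$$

It remains to pass to node $i$. Let $\psi$ be $\|\cdot-w^\star\|^2$ or $f-f^\star$. Both are convex and Lipschitz on the unit ball. At time $s$, (2) therefore gives
$$\mathbb E[\psi(h+u)\mid I=i]\le\mathbb E\psi(M)+\frac C{1+s}.$$
Insert this into the version of (1) for $c_i$. The times before $t/4$ contribute an exponentially small amount, and both bounds follow. ∎

Without delays, message drop only changes the time unit. Delays can change the exponent. For the drop and delay parameters of the failure experiments in [1], $\nu$ is uniform on $[1/2,5]$. Taking $\theta=0.8$ in (7) gives $\kappa>1.09$, so there the theorem gives $O(1/t)$, with no logarithm.

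### C. The Exponent Is Sharp

**Theorem 2 (P2PegasosMU lower bound).** *Let $d=1$, $\lambda=2$, and $x_i=y_i=1$ for all $i$. For each $\kappa'>\kappa$ and every sufficiently large fixed $N$, with positive probability*

$$\liminf_{t\to\infty}\ t^{\kappa'}\min_i|w_i(t)-w^\star|^2>0 .$$

*Proof.* In rescaled units, $w^\star=1$ and the hinge is always active. The deficit $\omega=1-w$ is initially 1. Parents with deficits $\omega_1,\omega_2$ produce the deficit

$$\omega=(1-1/a)\,(\omega_1+\omega_2)/2 .$$

Call a model *good* if its age and its deficit are both positive. Receiving a good model produces a good model.

The following start has positive probability, with consecutive arrivals more than $\delta$ apart. Node 1 receives a message. Node 2 then receives one from node 1, which creates a good model of age 2 and deficit $1/4$. Every node then receives one from node 2, and nothing arrives for a further time $\delta$. From then on, all parents are good. We work on this event.

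Let $\gamma'=\kappa'\tau/2$. By Lemma 3(d) and the concavity of the logarithm, all but finitely many arrivals satisfy

$$\log\omega\ge\frac{\log\omega_1+\log\omega_2}2-\frac1{a-1}\ge\frac{\log\omega_1+\log\omega_2}2-\frac{\gamma'}{1+t}.$$

Let $\chi$ be the scalar field with increments $\gamma'/(1+t)$. Eventually, the value of $\log\omega+\chi$ for each new model is at least the average over its parents. It is therefore bounded below.

By Lemmas 1 and 2, the network mean of $\chi$ equals $(\gamma'/\tau)\log(1+t)$ plus a martingale bounded in $L^2$. By (2), the squared distances of the new values of $\chi$ from this mean, summed over all arrivals, have finite expectation. So almost surely $\chi\le(\kappa'/2)\log(1+t)+O(1)$ for every model created by time $t$.

Hence there is a random $\omega_0>0$ such that, apart from a fixed finite set of models, every model created by time $t$ has

$$\omega\ge\omega_0(1+t)^{-\kappa'/2}. \tag{9}$$

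This proves the theorem. ∎

By Fatou's lemma and strong convexity, when $\kappa<1$ the exponent cannot be improved for either term in Theorem 1.

When $\kappa<1$, the example also contradicts the regret bound of [1] for the protocol as specified. Choose $\kappa'<1$. All the $f_i$ equal $f$, so by (9) the average regret along any ancestral path ending at time $t$ is $\Omega(t^{-\kappa'})$. The gaps between arrivals at a node are almost surely $O(\log t)$, so such a path has length $\Omega(t/\log t)$. The bound of [1] would give $O(\log^2t/t)$.

The proof in [1] takes the $k$th step on the path to have size $1/(\lambda k)$. This is justified if merged models always have equal ages, but not for the maximum rule in general.

## VI. Merging Linear Models with Local Multipliers

We keep Algorithm 1 and change the update in three ways. The step size uses the time since the common start, which [1] also assumes, in place of the age. The 0–1 coefficient of Pegasos is replaced by a multiplier that each node learns for its own record. Finally, margins are measured on a smoothed copy of the weight vector, which varies less across the network.

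A model is now a tuple $(w^0,\dots,w^K)$, and superscripts denote its components. Node $i$ also stores a scalar $\alpha_i$, initially 0. The parameters are $L\ge1$ and $\rho=\varepsilon/L$, where $\varepsilon\le1/(12\tau)$ is a small constant. For convenience, the clock starts at $t_0=1/\rho$. Let $\Pi$ denote clipping to $[0,1]$.

**Algorithm 2: node $i$ receives $m$ at time $t$**

1. $h\gets(m+l_i)/2$
2. $q\gets\Pi\big(\alpha_i+\rho t\,r_i(m^K)\big)$
3. $c_i^0\gets h^0-(12\tau/t)\,(h^0-qz_i)$
4. $c_i^j\gets h^j+(h^{j-1}-h^j)/L$ for $j=1,\dots,K$
5. $\alpha_i\gets\alpha_i+\rho(q-\alpha_i)$ and $l_i\gets m$

A message costs $O((K+1)d)$ operations. At time $T$, node $i$ predicts with the running average

$$\hat w_i(T)=\frac{\int_{t_0}^Tt^2\,l_i^K(t)\,dt}{\int_{t_0}^Tt^2\,dt},$$

which it maintains locally.

**Theorem 3 (convergence with multipliers).** *For each $K\ge0$ there are $\varepsilon,L_0,C>0$, depending only on $K$ and $\nu$, with the following property. For every $L\ge L_0$, every $N\ge2$, every data set, every node $i$ and every $T>t_0$,*

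$$\mathbb Ef(\hat w_i(T))-f^\star\le C\,\frac{R^2}\lambda\Big(\frac1{NT}+\frac{L^2}{T^2}+\frac1{L^{2K+1}T}\Big).$$

*Proof.* Integrals are over $[t_0,T]$ unless shown otherwise. Until $\varepsilon$ is fixed at the end of Step 4, the constants do not depend on it. Write

$$M=M^0,\qquad v=m^K,\qquad g=\bar h^0-\overline{qz_I},\qquad [X]^2=\int t^3\,\mathbb E\|X\|^2 .$$

By Lemma 1, $\mathcal LM=-12g/t$. Define

$$\Gamma=\int t\,\mathbb E\|g\|^2,\qquad S=\frac1\rho\int t\,\mathbb E(q-\alpha_I)^2,\qquad Q=\int t^2\,\mathbb E\|M-w^\star\|^2,$$

$$Q_T=T^3\,\mathbb E\|M(T)-w^\star\|^2,\qquad B=\frac T{\rho^2}+\frac{T^2}N+\frac{T^2}{L^{2K+1}},\qquad A=L\Gamma+B .$$

We must show that the error is at most $CB/T^3$.

*Step 1: the smoothed copies.* We claim that

$$[v-M]^2+[\bar h^0-M]^2+[v-l_i^K]^2\le CLA. \tag{10}$$

Let $\sigma_j=[u^j]$ and $\bar\sigma_j=[\bar u^j]\le\sigma_j$. Integrating Lemmas 1 and 2 against $t^3$ gives

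$$[m^j-M^j]+[l_i^j-M^j]\le C\sigma_j,\quad[\bar h^j-M^j]\le C\Big(\bar\sigma_j+\frac{\sigma_j}{\sqrt N}\Big),\quad\int t^3\,\mathbb En^j\le\frac{C\sigma_j^2}N. \tag{11}$$

Also $\sigma_0\le CT$ and $\bar\sigma_0=12\tau\sqrt\Gamma$.

Fix $j\ge1$, and put $P=M^{j-1}-M^j$ and $\sigma=\sigma_{j-1}+\sigma_j$. Since $Lu^j=h^{j-1}-h^j$, (11) gives

$$L\sigma_j\le[P]+C\sigma, \tag{12}$$

and also $L\bar u^j=P+P'$ with $[P']\le C(\bar\sigma_{j-1}+\bar\sigma_j+\sigma/\sqrt N)$.

The process $P$ starts at zero and has drift $(\bar u^{j-1}-P/L-P'/L)/\tau$. We solve this linear equation, using $\int_s^\infty t^3e^{-(t-s)/(\tau L)}dt\le CLs^3$ for $s\ge t_0\ge L$. The Cauchy–Schwarz inequality and the martingale isometry give
$$[P]\le C\big(L\bar\sigma_{j-1}+[P']+\sqrt{L/N}\,\sigma\big).$$
For $L\ge L_0$, the term $C\bar\sigma_j$ coming from $[P']$ can be absorbed, and we get

$$[P]+L\bar\sigma_j\le C\big(L\bar\sigma_{j-1}+\sqrt{L/N}\,\sigma\big). \tag{13}$$

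After increasing $L_0$, (12) and (13) imply $\sigma_j\le C\sigma_{j-1}$. So every $\sigma_j$ is at most $CT$.

Both $\sqrt\Gamma$ and $T/\sqrt{LN}$ are at most $\sqrt{A/L}$. Induction in (13) thus gives $\bar\sigma_j\le C\sqrt{A/L}$ and $[P]\le C\sqrt{LA}$. Then (12) gives $\sigma_j\le C(\sqrt{A/L}+\sigma_{j-1}/L)$, so that
$$\sigma_K\le C\big(\sqrt{A/L}+TL^{-K}\big)\le C\sqrt{LA}.$$
Now (10) follows from (11) and the triangle inequality.

*Step 2: the weight vectors.* Put

$$F(w)=\tfrac12\|w\|^2+\overline{q\,r_I(w)},\qquad\Lambda=\tfrac12\|\bar v\|^2+\overline{q\,r_I(v)} .$$

The independence of $v$ and $I$ gives $\overline{\alpha_I\langle z_I,v-\bar v\rangle}=0$. Hence

$$\Lambda\le F(\bar v)+\overline{|q-\alpha_I|\,\|v-\bar v\|}.$$

The function $F$ is quadratic, with $\nabla F(\bar h^0)=g$ and $F(w^\star)\le f^\star$. Therefore

$$\begin{aligned}F(\bar v)-f^\star&\le\langle g,\bar v-w^\star\rangle+\tfrac12\|\bar v-\bar h^0\|^2-\tfrac12\|w^\star-\bar h^0\|^2\\&\le\langle g,M-w^\star\rangle-\tfrac14\|M-w^\star\|^2+\|g\|\|\bar v-M\|+\|\bar v-M\|^2+\tfrac32\|\bar h^0-M\|^2 .\end{aligned}$$

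Multiply by $t^2$, take expectations and integrate. We bound the error terms using (10).

- Since $[v-\bar v]\le[v-M]$, the term with $|q-\alpha_I|$ contributes at most $\sqrt{\rho S}\,[v-M]\le C\sqrt{\varepsilon SA}$.
- The term with $\|g\|$ contributes at most $\sqrt\Gamma\,[v-M]\le CA$.
- Since $t^2\le\rho t^3$, the last two squares contribute at most $C\rho LA\le CA$.

For the main term, integrate $\mathcal L\|M-w^\star\|^2=-\frac{24}t\langle g,M-w^\star\rangle+n^0$ against $t^3$. Using (11) and $t_0^3\le B$, we get
$$\int t^2\,\mathbb E\langle g,M-w^\star\rangle\le\frac Q8-\frac{Q_T}{24}+CB.$$
Altogether,

$$\int t^2\,\mathbb E(\Lambda-f^\star)\le-\frac Q8-\frac{Q_T}{24}+C(A+\varepsilon S). \tag{14}$$

*Step 3: the multipliers.* Let $\tilde w=\int t^2\bar v\big/\int t^2$ and $b_i=\mathbf 1_{r_i(\tilde w)>0}$. Since $q$ is a projection onto $[0,1]$,

$$\rho t\,(b_I-q)\,r_I(v)\le(b_I-q)(q-\alpha_I).$$

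We apply this pathwise, holding the $b_i$ fixed when averaging over the marks. By convexity of the squared norm,

$$\int t^2\big(f(\tilde w)-\Lambda\big)\le\frac1\rho\int t\ \overline{b_I(q-\alpha_I)-\alpha_I(q-\alpha_I)-(q-\alpha_I)^2}. \tag{15}$$

The first term on the right equals $\rho^{-2}N^{-1}\sum_ib_i\int t\,\mathcal L\alpha_i$. Write $\int t\,\mathcal L\alpha_i=\int t\,d\alpha_i-\int t\,d\xi_i$, where $\xi_i$ is the martingale part of $\alpha_i$. Integration by parts gives $|\int t\,d\alpha_i|\le T$, and the isometry gives
$$\frac1N\sum_i\mathbb E\Big|\int t\,d\xi_i\Big|\le\rho\sqrt{T\rho S}.$$
So the first term has expectation at most $T/\rho^2+\sqrt{TS/\rho}\le2B+S/4$.

For the second term, use
$$\mathcal L\overline{\alpha_I^2}=2\rho\,\overline{\alpha_I(q-\alpha_I)}+\rho^2\,\overline{(q-\alpha_I)^2}.$$
Integration by parts bounds its expectation by $T/(2\rho^2)+\rho S/2\le B+S/4$.

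The third term has expectation $-S$. Adding (14) and (15) gives

$$\mathbb E\big[f(\tilde w)-f^\star\big]\int t^2+\frac Q8+\frac{Q_T}{24}+\frac S2\le C(A+\varepsilon S). \tag{16}$$

*Step 4: the mean gradient.* It remains to bound the term $L\Gamma$ in $A$. Let $\beta=\rho t\ge1$, and define

$$\phi(r,\alpha,\beta)=\max_{0\le x\le1}\Big\{xr-\frac{(x-\alpha)^2}{2\beta}\Big\},\qquad\Phi=\tfrac12\|M\|^2+\overline{\phi(r_I(M),\alpha_I,\beta)} .$$

The maximizer is $x=\Pi(\alpha+\beta r)$. The three partial derivatives of $\phi$ are $x$, $(x-\alpha)/\beta$ and $(x-\alpha)^2/(2\beta^2)$. Moreover, $\phi$ is concave in $\alpha$, and

$$f(M)-1/(2\beta)\le\Phi\le f(M). \tag{17}$$

Let $q^\circ=\Pi(\alpha_I+\beta r_I(M))$, so that $|q^\circ-q|\le\beta\|v-M\|$. The gradient of $\Phi$ in $M$ is $g^\circ=M-\overline{q^\circ z_I}$. It is $2\beta$-Lipschitz in $M$, and
$$\|g^\circ-g\|\le\|\bar h^0-M\|+\beta\,\overline{\|v-M\|}.$$

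The drift of $\Phi$ has three sources.

- The motion of $M$ contributes at most $-\frac{12}t\langle g^\circ,g\rangle+\beta n^0$.
- The growth of $\beta$ contributes $\rho\,\overline{(q^\circ-\alpha_I)^2}/(2\beta^2)$, which is at most $\frac1t\overline{(q-\alpha_I)^2}+\rho\beta\,\overline{\|v-M\|^2}$.
- We apply the jump of $\alpha_I$ after the jump $\Delta M$ of $M$. At that point the maximizer is within $\beta(\|v-M\|+\|\Delta M\|)$ of $q$. Concavity and Young's inequality bound the contribution by $\frac2t\overline{(q-\alpha_I)^2}+\rho\beta\big(\overline{\|v-M\|^2}+n^0\big)$.

Since $-2\langle g^\circ,g\rangle\le-\|g\|^2+\|g^\circ-g\|^2$, these add up to

$$\mathcal L\Phi\le-\frac6t\|g\|^2+\frac{12}t\|\bar h^0-M\|^2+14\rho^2t\,\overline{\|v-M\|^2}+\frac3t\overline{(q-\alpha_I)^2}+2\rho t\,n^0 .$$

By (10), (11) and $\rho t\ge1$,
$$\int t^2\,\mathbb E\mathcal L\Phi\le-6\Gamma+C\rho(A+S).$$

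For a lower bound, integrate by parts with $\Phi-f^\star$. Using (17) and $f(M)-f^\star\le2\|M-w^\star\|$,

$$\int t^2\,\mathbb E\mathcal L\Phi\ge-\frac T{2\rho}-2t_0^2-4\sqrt{TQ}\ge-C\rho(B+Q).$$

Hence $L\Gamma\le C\varepsilon(A+S+Q)$. For small $\varepsilon$ this gives $A\le2B+C\varepsilon(S+Q)$. Insert this into (16), and fix $\varepsilon$ small enough to absorb $S$ and $Q$. We obtain

$$\mathbb E\big[f(\tilde w)-f^\star\big]\int t^2+Q_T+A\le CB. \tag{18}$$

*Step 5: the local average.* Write $l=l_i^K$. The bound (18) holds at every earlier horizon as well, and $B$ increases with $T$. So (1) and (10) give, for $t_0\le t\le T$,
$$t^3\,\mathbb E\|l(t)-w^\star\|^2\le C\Big(t_0^3+[v-M]^2+\sup_{s\le T}Q_s\Big)\le CLB.$$

The drift of $l$ is $\bar v-l$. If $\xi$ is its martingale part, then

$$\int t^2(\bar v-l)=t^2(l-w^\star)\Big|_{t_0}^T-2\int t\,(l-w^\star)-\int t^2\,d\xi .$$

The last term has second moment at most $T[v-l]^2\le CTLB$. Every term on the right thus has expected norm at most $C\sqrt{TLB}\le CB$. It follows that $\mathbb E\|\hat w_i(T)-\tilde w\|\int t^2\le CB$.

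If $T\ge2t_0$, then $\int t^2\ge T^3/4$, and the theorem follows from (18) and the Lipschitz bound on $f$. If $T<2t_0$, then $B/T^3\ge1/4$, while the error is at most 4. ∎

For a running time $t\ge1$, choose $L=\max\{L_0,t^{1/(2K+3)}\}$. Since $T=t_0+t\ge t$, the theorem gives

$$\mathbb Ef(\hat w_i)-f^\star\le C\,\frac{R^2}\lambda\Big(\frac1{Nt}+t^{-2+\frac2{2K+3}}\Big).$$

The running time need not be known. The nodes can restart at times $2^k$, label messages with $k$, and treat a message from an earlier run as the initial model. Predicting with the last completed run gives the same bound at all times.

The exponents for $K=0,1,2$ are $4/3$, $8/5$ and $12/7$. The speedup over the sequential guarantee is linear in $N$ once $t\ge N^{1+2/(2K+1)}$.

## VII. Conclusions

P2PegasosMU converges to the optimum at every node. Its exponent is set by the ratio between the lengths of a typical and a longest chain of ancestors, and without delays it is about 0.541. With a local multiplier and a constant number of smoothed copies, the same gossip scheme achieves error $O(1/(Nt)+t^{-2+\epsilon})$.

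The proofs assume exponential timers, independent failures and bounded delays. They do not cover periodic timers or churn. Algorithm 2 uses elapsed time and parameters tuned to the failure statistics. We have not optimized its constants or tested it experimentally, and we do not claim that its rate is optimal for linear models.
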